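# Tight Width Bounds for Gradient Descent with Moving Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent trains a two-layer rectifier network from the standard Gaussian initialization once the width exceeds a polynomial in the inverse margin, or the inverse least eigenvalue, of the neural tangent kernel. The known polynomials have high degree and lie far above the known lower bounds. This paper determines the degree. Up to logarithms, the worst-case width is $\gamma^{-8}$ for the logistic loss, where $\gamma$ is the kernel margin, and $\lambda^{-4}$ for the squared loss, where $\lambda$ is the normalized least eigenvalue. The main result is the lower bound. On four points in the plane, a narrower network moves its gates away from the places where they are needed, and stays close to a linear predictor forever, for every step size up to one. Further results include: (i) a polynomial range of widths where the linearized network converges and the network itself does not; (ii) a lower bound on test error; and (iii) a lower bound of $\gamma_\infty^{-4}$ for the pointwise margin of Ji and Telgarsky, with an upper bound of $\gamma_\infty^{-5}$ for small steps.

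## 1 Introduction

Many convergence guarantees for neural networks rest on one argument. If the network is wide, its weights barely move during training. It then behaves like a linear model whose kernel is the neural tangent kernel (NTK) [1]–[4].

The argument is expensive for rectifiers. A rectifier's derivative is a binary *gate*, and a small change in the weights can switch it. Keeping enough gates in place requires width $\tilde O(\lambda^{-4})$ for regression [3], [5] and $\tilde O(\gamma_\infty^{-8})$ for classification [6]. Here $\lambda$ is the least eigenvalue of the kernel matrix divided by the sample size, and $\gamma_\infty$ is a margin defined in section 2. One might expect these exponents to be artifacts of the proofs, since a network whose gates move is free to find better features.

In this paper, we show that such exponents are necessary. Moving gates can destroy the features that the network had at initialization.

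### 1.1 Questions about width

There are three ways to ask how many hidden units are needed.

**Q1. Representation.** How wide must a network be to fit the data at all? Munteanu *et al.* give datasets that require $\Omega(\gamma_\infty^{-1})$ units [7].

**Q2. Conditioning at initialization.** How wide must a random network be for its linearization to fit the data? Ji and Telgarsky prove a lower bound of $\Omega(\gamma_\infty^{-1/2})$, strengthened in [7], and show that $\tilde O(\gamma_\infty^{-2})$ units suffice [6].

**Q3. Training.** How wide must a network be for gradient descent, started from the standard initialization, to fit the data? This is the question we study. To our knowledge, the available lower bounds all come from Q1 and Q2, and so cannot exceed $\tilde O(\gamma_\infty^{-2})$. That width is attained when the initial weights are paired and rescaled [7]. For the standard initialization, the gap has remained open.

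### 1.2 Outline

A stronger lower bound must follow a nonsmooth, nonconvex trajectory for unbounded time, after the kernel approximation has failed. We do this one unit at a time.

#### 1.2.1 Following the units

A unit learns only from the inputs on which it is active. If it is active on none, it never moves again. Units that are active on every input all receive the same update, up to sign. On tightly clustered data almost every unit is of one of these two kinds, and together they perform a linear fit.

Only the few remaining units can make the network nonlinear on the cluster. We choose labels with a strong linear trend and a weaker nonlinear component. The trend pushes these units out of the cluster before the nonlinear component can be learned. Two inequalities per unit then keep them from returning to a useful position.

#### 1.2.2 Summary of contribution

**C1. Theorem 1: gradient descent can fail forever at widths up to $c\gamma^{-8}$, $c\lambda^{-4}$ and $c\gamma_\infty^{-4}$.** In particular, the fourth power of the least eigenvalue in the theorems of Du *et al.* [3] and Song and Yang [5] cannot be lowered.

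**C2. The exponents for $\gamma$ and $\lambda$ are exact.** Corollary 3 combines theorem 1 with a matching upper bound, theorem 2. The upper bound uses existing techniques. We prove it so that both bounds refer to the same setting.

**C3. Moving gates can hurt.** On our regression instance, width of order $\lambda^{-1}$ suffices if the gates are frozen, whereas order $\lambda^{-4}$ is needed if they move (corollary 1). For classification, the failure extends to test error (corollary 2).

**C4. An improved upper bound for the pointwise margin.** For small steps and any fixed target error, theorem 3 reduces the sufficient width from $\tilde O(\gamma_\infty^{-8})$ to $\tilde O(\gamma_\infty^{-5})$.

#### 1.2.3 Caveat

The results concern worst-case data and full-batch training of the hidden layer, as in the main theorems of [3], [5], [6]. We determine the exponents for $\gamma$ and $\lambda$, but not for $\gamma_\infty$. That exponent lies between 4 and 5 for small steps and fixed error, and between 4 and 8 in general. We also do not determine the separate dependence on the sample size when the unnormalized eigenvalue is held fixed.

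### 1.3 Related work

The pointwise margin was introduced for smooth activations by Nitanda *et al.* [8]. Polynomial width conditions have since been extended to deep rectifier networks [9], [10]. The role of scale in keeping a network near its linearization is explained in [11].

Maennel *et al.* [12] and Williams *et al.* [13] observed that training concentrates the activation boundaries of rectifiers at a few locations. The closest negative results are due to Holzmüller and Steinwart [14] and Boursier and Flammarion [15]. Both exhibit networks that get stuck at a linear fit. In [14] the biases start at zero, so the boundaries begin away from the data. In [15] the initialization is very small, which excludes the kernel regime. Our network starts at the standard scale, with a positive definite kernel and many boundaries between every pair of neighboring points. We find the width at which it stops losing them.

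## 2 Warmup: Frozen Gates

This section fixes notation and introduces the hard instances. They are easy to learn if the gates are held fixed.

### 2.1 Two-layer networks

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with labels $y_i$. The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,(w_j\cdot x)_+ .$$
The **standard initialization** draws $w_j^0\sim N(0,I_d)$ and uniform signs $a_j$, all independently. The signs are not trained.

The objective is $L(W)=\frac1n\sum_i\ell(f_W(x_i),y_i)$. We use either the logistic loss $\ell(z,y)=\log(1+e^{-yz})$ with $y=\pm1$, or the squared loss $\ell(z,y)=\frac12(z-y)^2$ with $|y|\le1$. Define
$$r_i=-\tfrac1n\,\partial_z\ell(f_W(x_i),y_i),\qquad Q(W)=\sum_i|r_i| .$$
For the logistic loss, $r_i$ has the sign of $y_i$, we have $Q\le\min\{1,L\}$, and the training error is at most $2Q$. An example is misclassified if $y_if_W(x_i)\le0$.

Unit $j$ is **active** on $x$ if $w_j\cdot x>0$. Let $J_i(W)$ be the matrix with rows $a_jm^{-1/2}\,\mathbf 1\{w_j\cdot x_i>0\}\,x_i$. In the Frobenius inner product, $\|J_i\|\le1$ and $f_W(x_i)=\langle J_i(W),W\rangle$. Gradient descent with step size $\eta\in(0,1]$ is
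$$W_{t+1}=W_t+\eta\sum_i r_i\,J_i(W_t).\tag{1}$$
The Gram matrix is $K^W_{ik}=\langle J_i(W),J_k(W)\rangle$. Its expectation at initialization is the NTK matrix
$$K_{ik}=(x_i\cdot x_k)\,\Pr_{z\sim N(0,I)}\big(z\cdot x_i>0,\ z\cdot x_k>0\big).$$

**Definition 1 (conditioning).** The *normalized least eigenvalue* is $\lambda=\lambda_{\min}(K)/n$. For binary labels, the *kernel margin* $\gamma\ge0$ and the *pointwise margin* $\gamma_\infty$ are given by
$$\gamma^2=\min_{q}\sum_{i,k}q_iq_k\,y_iy_k\,K_{ik},\qquad
\gamma_\infty=\sup_{v}\min_i\ y_i\,\mathbb E\big[\mathbf 1\{z\cdot x_i>0\}\,v(z)\cdot x_i\big].$$
Here $q$ ranges over probability vectors, and $v$ over measurable maps with $\|v(z)\|\le1$ everywhere. We write $\Lambda=\gamma^2$ for the logistic loss and $\Lambda=\lambda$ for the squared loss.

Thus $\gamma$ is the usual support vector machine margin for the NTK, written in dual form. First-order optimality of the minimizer $q$ gives
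$$y_i\sum_kK_{ik}\,q_ky_k\ge\gamma^2\quad\text{for all }i.\tag{2}$$
Taking $v(z)=\sum_kq_ky_k\mathbf 1\{z\cdot x_k>0\}x_k$ shows that $\gamma_\infty\ge\gamma^2$, as noted in [6]. The Cauchy–Schwarz inequality gives $\gamma_\infty\le\gamma$.

### 2.2 Four points

**Definition 2 (four-point datasets).** Let $0<s\le\frac1{10}$ and $U=\{-3,-1,1,3\}$. For $u\in U$ set
$$x_u=\kappa_u\,(1,su),\qquad \kappa_u=(1+s^2u^2)^{-1/2},$$
padded with zeros if $d>2$. The labels are as follows.

| $u$ | $-3$ | $-1$ | $1$ | $3$ |
|---|---|---|---|---|
| squared loss ($n=4$) | $-1$ | $0$ | $0$ | $1$ |
| logistic loss ($n=6$) | $-1$, two copies | $+1$ | $-1$ | $+1$, two copies |

Call $\{3\}$, $\{1,3\}$ and $\{-1,1,3\}$ the **right segments**, and call their complements in $U$ the **left segments**. Since $u\mapsto w\cdot(1,su)$ is affine, the set on which a unit is active is $\emptyset$, $U$, or a segment.

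**Proposition 1 (conditioning of the four points).** *Both datasets have $\Lambda\ge s/48$. The logistic dataset also has $\gamma_\infty\ge s/48$.*

*Proof.* Neighboring points subtend an angle of at least $2s/(1+9s^2)$. Dividing by $2\pi$, each segment is the active set of a Gaussian vector with probability at least $s/4$.

Let $K$ be the kernel matrix of the four distinct points, let $p\in\mathbb R^U$, and put $p'_u=\kappa_up_u$. We have $p^\top Kp=\mathbb E\|\sum_up_u\mathbf 1\{z\cdot x_u>0\}x_u\|^2$. Keeping the first coordinate and four of the segments gives
$$p^\top Kp\ge\frac s4\Big[p_3'^2+(p'_3+p'_1)^2+p_{-3}'^2+(p'_{-3}+p'_{-1})^2\Big]\ge\frac s{12}\|p\|^2 .$$
The last step uses $a^2+(a+b)^2\ge0.38(a^2+b^2)$ and $\kappa_u^2\ge1/1.09$. Hence $\lambda\ge s/48$ for the regression data. For the logistic data, merging the copies turns $(q_iy_i)_i$ into a vector $p$ with $\|p\|_1=1$, so $\|p\|^2\ge\frac14$. ∎

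**Proposition 2 (frozen gates succeed).** *Let $m\ge32\log(4/\delta)/s$. With probability at least $1-\delta$, gradient descent on the linearized model $W\mapsto\langle J_i(W_0),W\rangle$ drives the squared loss on the four points to zero.*

*Proof.* By a Chernoff bound, each of the four segments used above is the active set of at least $ms/8$ units. The same computation then gives $\lambda_{\min}(K^{W_0})\ge s/24$. Each step multiplies the residual vector by $I-\frac\eta4K^{W_0}$. Since $\|K^{W_0}\|_{\rm op}\le4$, this matrix has norm at most $1-\eta s/96$. ∎

## 3 Moving Gates and Affine Fits

We now analyze the actual network on either four-point dataset. The goal is proposition 3: if $ms^4$ is small, the network stays close to an affine function of $u$ at all times.

### 3.1 Rescaled dynamics

For real $v$, define
$$h_j^t(v)=\sqrt m\;w_j^t\cdot(1,sv),\qquad F_t(v)=\frac1m\sum_ja_j\,h_j^t(v)_+ .$$
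Each $h_j^t$ is affine, and $f_{W_t}(x_u)=\kappa_uF_t(u)$.

Let $\varphi_u(z)$ be the total residual of the examples at $x_u$ when the output there is $z$. For the squared loss, $\varphi_u(z)=(y_u-z)/4$. For the logistic loss,
$$\varphi_3(z)=\frac{1}{3(1+e^{z})},\qquad\varphi_1(z)=-\frac1{6(1+e^{-z})}.$$
In both cases $\varphi_{-u}(z)=-\varphi_u(-z)$, each $\varphi_u'$ is negative, and $\sum_u\sup|\varphi_u'|\le1$. For $A\subseteq U$ put
$$\rho_u^t=\kappa_u\varphi_u\big(\kappa_uF_t(u)\big),\qquad G_t(A,v)=\sum_{u\in A}\rho^t_u\,(1+s^2uv).$$
If unit $j$ is active exactly on $A$ at time $t$, then (1) reads
$$h_j^{t+1}(v)=h_j^t(v)+\eta\,a_j\,G_t(A,v).\tag{3}$$

A unit that has always been active on all of $U$ has therefore moved by $a_jD_t$, where $D_t(v)=\eta\sum_{\tau<t}G_\tau(U,v)$. About half the units will be of this kind. We accordingly define the **affine fit** by
$$\alpha_t+\theta_tv=F_0(0)+\tfrac12D_t(v).$$
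Its coefficients start at $\alpha_0=F_0(0)$ and $\theta_0=0$, and obey the exact recursions
$$\alpha_{t+1}=\alpha_t+\frac\eta2\sum_u\rho_u^t,\qquad\theta_{t+1}=\theta_t+\frac{\eta s^2}2\sum_uu\rho_u^t.\tag{4}$$
The intercept moves quickly and the slope slowly. Once the intercept is near zero, the slope is driven by
$$\Psi(\theta)=\sum_uu\,\varphi_u(\theta u)=6\varphi_3(3\theta)+2\varphi_1(\theta).$$

**Lemma 1 (residuals of an affine fit).** *Let $\bar\theta=0.32$ for the squared loss and $\bar\theta=1$ for the logistic loss. Then:*

1. *$\varphi_3(3\theta)\ge0.01$ for $\theta\le\bar\theta$;*
2. *$\varphi_3(3\theta)+\varphi_1(\theta)\ge0.01$ and $\Psi(\theta)\ge\frac12$ for $\theta\le\frac1{10}$;*
3. *$\Psi(\theta)\le-0.01$ for $\theta\ge\bar\theta-0.01$.*

*Proof.* All three functions are decreasing, so it suffices to check the endpoints. In the order stated, the four values are $0.01$, $0.15$, $1$ and $-0.05$ for the squared loss. For the logistic loss they are $0.015\ldots$, $0.054\ldots$, $0.67\ldots$ and $-0.14\ldots$ ∎

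### 3.2 Typical initializations

Fix $\delta\in(0,1)$. The following constants depend only on $\delta$ and the loss:
$$M=\sqrt{2/\delta},\qquad R=M+5,\qquad H=4M+6,\qquad H'=20R+2H+18,$$
$$\mu=\min_{|z|\le M+3}|\varphi_3'(z)|,\qquad\xi=10^{-4},\qquad\zeta=\frac{\mu\xi}{11},\qquad\tau_0=1+\frac2\mu\log\frac M\zeta .$$
Throughout this section we assume that $s$ is small enough that
$$20s^2(R\tau_0+H')\le\zeta.\tag{5}$$

Let $\beta_j=h_j^0(0)$, and let $b_j$ be the absolute value of the slope of $h_j^0$. Call unit $j$ **near** if $|\beta_j|\le3b_j+H$. Let $\nu$ be the fraction of units with $\beta_j>3b_j+H$, and put $B=3R+\max_jb_j$.

**Definition 3 (typical initialization).** An initialization is *typical* if $|F_0(0)|\le M$, if $48000\,Rs^2B<1$, and if
$$\max_{u\in U}|F_0(u)-F_0(0)|+H\big|\nu-\tfrac12\big|+\frac1m\sum_{j\text{ near}}(6b_j+H')\le\zeta.\tag{6}$$

**Lemma 2 (most initializations are typical).** *There are $c\in(0,1]$ and $m_0$, depending only on $\delta$, such that whenever $m_0\le m\le cs^{-4}$, condition (5) holds and the standard initialization is typical with probability at least $1-\delta$.*

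The exponent four comes from the last term of (6). Roughly $ms$ units have a boundary inside the cluster, and each can contribute about $s/\sqrt m$ to the output. Their total effect is $\sqrt m\,s^2$.

*Proof.* Since $s\le m^{-1/4}$, condition (5) holds for large $m_0$. Since $\mathbb EF_0(0)^2=\frac12$, the first requirement fails with probability at most $\delta/4$. Next, $s^2\max_jb_j$ is at most $m^{-1/4}$ times the largest of $m$ absolute standard Gaussians. So the second requirement fails with probability at most $\delta/4$ for large $m_0$.

For (6), the independent signs give $\mathbb E(F_0(u)-F_0(0))^2\le9s^2$. The variable $\beta_j\sim N(0,m)$ is independent of $b_j$, and $\mathbb Eb_j^2=ms^2$. Thus $\Pr(j\text{ near}\mid b_j)\le(3b_j+H)/\sqrt m$. It follows that
$$\mathbb E\big|\nu-\tfrac12\big|\le3s+\frac{H+1}{\sqrt m},\qquad
\mathbb E\,\frac1m\sum_{j\text{ near}}(6b_j+H')\le72\sqrt m\,s^2+\frac{2H'^2}{\sqrt m}.$$
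The left side of (6) therefore has expectation at most $\delta\zeta/4$ when $c$ is small and $m_0$ is large. Markov's inequality completes the proof. ∎

**Proposition 3 (the network tracks its affine fit).** *Suppose the initialization is typical and $\eta\in(0,1]$. Then for every $t\ge0$,*
$$\max_{u\in U}|F_t(u)-\alpha_t-\theta_tu|\le\zeta.\tag{7}$$
*Moreover, $F_t(-1)\le\frac12\big(F_t(-3)+F_t(1)\big)$ whenever $\eta t\ge s^{-2}$.*

The proof is by strong induction. For the next two lemmas, fix $T\ge0$ and **assume that (7) holds for all $t<T$**.

### 3.3 The affine fit

Let $t_0=\lceil\frac2{\eta\mu}\log\frac M\zeta\rceil$, so that $\eta t_0\le\tau_0$. Let $t_1$ and $t_2$ be the first times, possibly infinite, at which $\theta_t\ge\frac1{20}$ and $\theta_t\ge\frac1{10}$ respectively.

**Lemma 3 (dynamics of the fit).** *The following hold for all $v\in[-3,3]$.*

**(a) Boundedness.** *For $t\le T$ we have $|\alpha_t|\le M$, $-\xi\le\theta_t\le\bar\theta$ and $|D_t(v)|\le H$. For $t<T$ we have $\sum_u|\rho_u^t|\le R$ and $|G_t(A,v)|\le2R$ for every $A$.*

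**(b) Timing.** *We have $\eta s^2t\le1$ for $t\le\min\{t_2,T\}$. If $t_2\le T$, then $t_0<t_1$ and $\eta(t_2-t_1)>1200B$.*

**(c) Trend.** *For $t_1\le t\le T$ we have $\theta_t\ge\frac1{20}$ and*
$$D_t(3)-D_{t_0}(3)\ge\tfrac14,\qquad D_t(-3)-D_{t_0}(-3)\le-\tfrac14 .$$

**(d) Forces.** *Let $t_0\le t<T$. Then $|G_t(U,v)|\le5\xi$. Let $A$ be a segment, and suppose that $t<t_2$ or $|A|\ne2$. Then $G_t(A,v)\ge\frac1{200}$ if $A$ is a right segment, and $G_t(A,v)\le-\frac1{200}$ if it is a left segment.*

*Proof.* We establish the bounds on $\alpha_t$ and $\theta_t$ by induction. Suppose they hold up to some $t<T$. By (7), $|F_t(u)|\le M+4$. Hence $\sum_u|\rho_u^t|\le R$ and $|G_t|\le2R$. Since $1-\kappa_u\le5s^2$, conditions (5) and (7) give
$$|\rho_u^t-\varphi_u(\alpha_t+\theta_tu)|\le\zeta+10s^2R\le\tfrac32\zeta.\tag{8}$$
We only use the weaker bound $2\zeta$ below.

*The intercept.* By symmetry, $\sum_u\varphi_u(\theta_tu)=0$. The mean value theorem then gives $\sum_u\varphi_u(\alpha_t+\theta_tu)=-k_t\alpha_t$ for some $k_t\in[\mu,1]$. By (4) and (8),
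$$|\alpha_{t+1}|\le(1-\eta\mu/2)\,|\alpha_t|+4\eta\zeta.$$
This preserves $|\alpha_t|\le M$, and yields $|\alpha_t|\le Me^{-\eta\mu t/2}+8\zeta/\mu$. Consequently
$$|\alpha_t|\le9\zeta/\mu\le\xi\quad(t_0\le t\le T),\qquad|\rho_u^t-\varphi_u(\theta_tu)|\le\xi\quad(t_0\le t<T).\tag{9}$$

*The slope.* Each step changes $\theta_t$ by at most $\frac32\eta s^2R\le\xi$. By (5), $|\theta_t|\le\xi$ up to time $t_0$. From then on, (9) gives
$$\theta_{t+1}-\theta_t=\tfrac12\eta s^2\big(\Psi(\theta_t)+e_t\big),\qquad|e_t|\le8\xi.$$
By lemma 1, the slope increases by at least $\eta s^2/5$ when $\theta_t\le\frac1{10}$, and decreases when $\theta_t\ge\bar\theta-0.01$. So it stays in $[-\xi,\bar\theta]$, and it stays at least $\frac1{20}$ from time $t_1$ on. This closes the induction. Also $|D_t(v)|\le2(2M+3)=H$, which proves (a).

For (b), let $t_0\le t\le\min\{t_2,T\}$. Then $\eta s^2(t-t_0)\le5(\frac1{10}+2\xi)$, and $\eta s^2t_0\le\xi$ by (5). This gives the first claim. If $t_2\le T$, then $t_1>t_0$, and the slope gains at least $\frac1{20}-\xi$ between $t_1$ and $t_2$. Hence $\eta(t_2-t_1)\ge1/(40Rs^2)>1200B$, by typicality.

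For (c), observe that
$$D_t(\pm3)-D_{t_0}(\pm3)=2(\alpha_t-\alpha_{t_0})\pm6(\theta_t-\theta_{t_0}).$$
The first term is at most $4\xi$ in absolute value, and $\theta_t-\theta_{t_0}\ge\frac1{20}-\xi$.

For (d), equation (9) shows that $G_t(A,v)$ is within $4\xi+9s^2R\le5\xi$ of $\sum_{u\in A}\varphi_u(\theta_tu)$. This sum vanishes for $A=U$. It equals $\varphi_3(3\theta_t)$ for right segments of size one or three, and $\varphi_3(3\theta_t)+\varphi_1(\theta_t)$ for size two. Left segments give the negatives of these values. Now apply lemma 1. ∎

### 3.4 The individual units

**Lemma 4 (gates leave and do not return).** *For every unit $j$ and every $t\le T$, the slope of $h_j^t$ is at most $b_j+3R+3$ in absolute value. If $t_2\le t\le T$, then every unit satisfies one of the following:*

- *it is inactive on all of $U$;*
- *$a_j=+1$ and it is active on $-1,1,3$;*
- *$a_j=-1$ and it is active on $-3,-1,1$.*

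A surviving unit may still switch its gate at one endpoint. The proof allows this to happen infinitely often.

*Proof.* One step changes a unit's slope by at most $3\eta s^2R$. By lemma 3(b), the absolute slope is at most $b_j+3R\le B$ up to time $\min\{t_2,T\}$. It remains to treat $t_2\le T$.

We may assume $a_j=+1$. Indeed, if $a_j=-1$, then $v\mapsto h_j^t(-v)$ obeys (3) with sign $+1$ and forces $-G_t(-A,-v)$. This replaces $D_t(v)$ by $-D_t(-v)$, which has the same slope. All the bounds of lemma 3 are invariant under the substitution. We drop the index $j$.

*Case 1: the unit is inactive at $3$ at some time $\tau\in[t_0,t_1]$.* Its active set is then empty or a left segment, and $h^\tau\le6B$ on $U$. While the active set is nonempty and $t<t_2$, lemma 3(d) shows that each step lowers $h^t$ on all of $U$ by at least $\eta/200$. In particular, the active set can only shrink. Since $\eta(t_2-t_1)/200>6B$, it is empty by time $t_2$. The unit never moves again.

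*Case 2: the unit is active at $3$ throughout $[t_0,t_1]$.* We prove two invariants:
$$h^t(3)>D_t(3)-D_{t_0}(3)\qquad\text{for }t_0\le t\le T,\tag{10}$$
$$h^t(-3)\ge-5\xi\qquad\text{for }t_2\le t\le T.\tag{11}$$
By lemma 3(c), inequality (10) implies $h^t(3)>\frac14$ once $t\ge t_1$.

First consider $t_0\le t<t_2$. Inequality (10) holds at $t_0$. If it holds at $t$, then the unit is active at $3$, by the case assumption or by the preceding remark. Its active set $A$ is thus $U$ or a right segment. The quantity $h^t(3)-D_t(3)$ changes by $-\eta G_t(U\setminus A,3)\ge0$. So (10) holds through time $t_2$.

During the same period there are two possibilities at $-3$.

- If the unit is inactive at $-3$, then $A$ is a right segment, and $h^t(-3)$ rises by at least $\eta/200$.
- If it is active at $-3$, then $A=U$, and $h^{t+1}(-3)\ge-5\xi$.

Hence the inequality in (11) is preserved once it holds. Since $h^{t_0}(-3)>-6B$, it holds by time $t_2$.

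Now let $t_2\le t<T$, and assume (10) and (11) at time $t$. Because $h^t$ is affine,
$$h^t(-1)=\tfrac23h^t(-3)+\tfrac13h^t(3)\ge\tfrac13\big(\tfrac14-10\xi\big)>0 .$$
So $A$ is $U$ or $\{-1,1,3\}$. Neither $A$ nor its complement has size two, and lemma 3(d) still applies. The same two computations give (10) and (11) at time $t+1$. The invariants therefore hold through time $T$, and the last display gives the claim about active sets.

Finally we bound the slope after $t_2$. By (3),
$$h^t(v)=h^{t_2}(v)+D_t(v)-D_{t_2}(v)+P_t\,(1-3s^2v),\tag{12}$$
where $P_t$ is the sum of $-\eta\rho^\tau_{-3}$ over the times $\tau\in[t_2,t)$ at which the unit is inactive at $-3$. Each summand is positive, since $\rho_{-3}^\tau=G_\tau(\{-3\},0)<0$.

If $P_t>0$, let $\tau$ be the last such time. Then $P_t=P_{\tau+1}$ and $h^{\tau+1}(-3)\le2R$. Evaluating (12) at time $\tau+1$ and $v=-3$ gives $P_t\le2R+5\xi+2H\le H'$. So the slope differs from its value at $t_2$ by at most $2|\theta_t-\theta_{t_2}|+3s^2H'\le3$. ∎

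### 3.5 Closing the induction

*Proof of proposition 3.* Assume (7) for all $t<T$. We prove it at time $T$ by dividing the units into three groups.

A unit with $\beta_j<-(3b_j+H)$ starts inactive on $U$ and never moves.

A unit with $\beta_j>3b_j+H$ starts with $h_j^0>H$ on $U$. Since $|D_t|\le H$, it remains active on $U$ through time $T$, and $h_j^T=h_j^0+a_jD_T$. These units contribute exactly $\nu D_T(u)$ to $F_T(u)-F_0(u)$.

For a near unit, we claim that $h_j^T\le6b_j+H'$ on $U$. If the unit was active on all of $U$ at every time before $T$, then $h_j^T\le h_j^0+H\le6b_j+2H$. Otherwise, let $\tau<T$ be the last time at which it was inactive somewhere. By lemma 4, $h_j^\tau\le6(b_j+3R+3)$ on $U$. The next step adds at most $2R$, and the remaining steps add $a_j(D_T-D_{\tau+1})\le2H$. This proves the claim. The same bound holds at time zero, so $|h_j^T(u)_+-h_j^0(u)_+|\le6b_j+H'$.

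Summing over the units,
$$|F_T(u)-F_0(u)-\nu D_T(u)|\le\frac1m\sum_{j\text{ near}}(6b_j+H').$$
Since $\alpha_T+\theta_Tu=F_0(0)+\frac12D_T(u)$, condition (6) gives (7) at time $T$.

Lemmas 3 and 4 now hold for every $T$. In particular, $\eta t_2\le s^{-2}$. For $t\ge t_2$, each unit with $a_j=-1$ has the same gate at $-3$, $-1$ and $1$, so its contribution to $F_t$ is affine on these points. Each unit with $a_j=+1$ contributes a convex function. This proves the last assertion. ∎

## 4 The Width Required by Gradient Descent

We now state the lower bound and its consequences, and then show that it is tight.

### 4.1 A lower bound for all time

**Theorem 1 (gradient descent fails below the critical width).** *For every $\delta\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Take either four-point dataset, which has $\Lambda\ge s/48$, and any width*
$$m_0\le m\le c\,s^{-4}.$$
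*With probability at least $1-\delta$ over the standard initialization, gradient descent satisfies*
$$L(W_t)\ge\tfrac1{50}\qquad\text{for all }t\ge0\text{ and all }\eta\in(0,1].$$
*For the logistic loss, moreover, $Q(W_t)\ge\frac1{13}$ for all $t$, and some example is misclassified whenever $\eta t\ge s^{-2}$.*

Given a small target value of $\gamma$, $\lambda$ or $\gamma_\infty$, take $s=48\gamma^2$, $48\lambda$ or $48\gamma_\infty$ respectively. The dataset is then at least as well conditioned as prescribed, and training fails up to widths of order $\gamma^{-8}$, $\lambda^{-4}$ or $\gamma_\infty^{-4}$.

*Proof.* By lemma 2 we may assume that the initialization is typical. This event does not depend on $\eta$. By (7), at every time,
$$F_t(-1)-\tfrac12\big(F_t(-3)+F_t(1)\big)\le2\zeta.\tag{13}$$

For the logistic loss, the labels at $-3,-1,1$ are $-,+,-$. By (13), one of these points has $y_uF_t(u)\le\zeta$, and hence $y_uf_{W_t}(x_u)\le\zeta$. Therefore
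$$L\ge\tfrac16\log(1+e^{-\zeta})>\tfrac19,\qquad Q\ge\frac1{6(1+e^\zeta)}>\tfrac1{13}.$$
When $\eta t\ge s^{-2}$, the left side of (13) is nonpositive by proposition 3. The three points cannot then all be classified correctly.

For the squared loss, let $e_u=y_u-f_{W_t}(x_u)$. By (5), $|f_{W_t}(x_u)-F_t(u)|\le\zeta$. So (13) gives $e_{-1}-\frac12(e_{-3}+e_1)\ge\frac12-4\zeta$. By Cauchy–Schwarz,
$$L=\tfrac18\sum_ue_u^2\ge\tfrac1{12}\big(\tfrac12-4\zeta\big)^2>\tfrac1{50}.\qquad∎$$

Combining the theorem with proposition 2 separates the network from its linearization.

**Corollary 1 (moving gates can hurt).** *Let $\max\{m_0,\,32\log(4/\delta)/s\}\le m\le cs^{-4}$. With probability at least $1-2\delta$, the linearized network converges to zero squared loss on the four points, while the network itself, from the same initialization, never has loss below $\frac1{50}$.*

More data does not remove the obstruction.

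**Corollary 2 (test error).** *Train with the logistic loss on $n$ independent draws from the uniform distribution on the six labeled examples. If $n\ge n_0(\delta)$ and $m_0\le m\le cs^{-4}$, then with probability at least $1-2\delta$ the test error is at least $\frac16$ whenever $\eta t\ge s^{-2}$.*

*Proof.* For large $n_0$, the four empirical frequencies are within $\zeta/2$ of their means with probability at least $1-\delta$. At any given output, this changes $\rho^t_u$ by at most $\zeta/2$. So (8) holds with $2\zeta$ on the right, and $\sum_u|\rho_u^t|\le1\le R$. Section 3 uses the formula for $\rho_u^t$ only through these two bounds, so proposition 3 applies. ∎

**Remark 1 (paired initialization).** Suppose each Gaussian vector is used twice, with opposite signs $a_j$ and no change of scale. Then $F_0=0$, and the proof of lemma 2 goes through up to constants. So theorem 1 still holds. Pairing alone therefore cannot give the quadratic width of [7]; the rescaling is essential.

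### 4.2 A matching upper bound

For $\epsilon,\delta\in(0,1)$ let $\Gamma=\log\frac{8n}{\delta\epsilon}$. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 2 (gradient descent succeeds above the critical width).** *Take either loss and any dataset with $\Lambda>0$. Let $m\ge C\Gamma^8\Lambda^{-4}$ and $\eta\in(0,1]$. With probability at least $1-\delta$, some $t\le100\Gamma^2/(\eta\Lambda\epsilon)$ has $L(W_t)\le\epsilon$.*

For the squared loss this is the bound of [5], up to logarithms and the range of step sizes. For the logistic loss, substituting $\gamma_\infty\ge\gamma^2$ into the theorem of [6] would give $\gamma^{-16}$. We instead run their proof with a comparator built from (2). The proof applies a regret bound to the convex losses obtained by freezing the gates, a device that also appears, unit by unit, in [16].

*Proof.* Put $\varrho=100\Gamma^2/(\Lambda\sqrt m)$ and $N_i=\{j:|w_j^0\cdot x_i|\le\varrho\}$. For large $C$ we have $\varrho\le\Lambda/40$ and $2\varrho^2\sqrt m\le1$. Each $f_{W_0}(x_i)$ is $1$-subgaussian, and $\Pr(j\in N_i)\le\varrho$. By subgaussian, Chernoff and Hoeffding bounds, with probability at least $1-\delta$,
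$$|f_{W_0}(x_i)|\le\Gamma,\qquad|N_i|\le2\varrho m,\qquad|K^{W_0}_{ik}-K_{ik}|\le\Lambda/40\qquad\text{for all }i,k.$$
Let $\mathcal B$ be the set of $W$ with $\|w_j-w_j^0\|\le\varrho$ for all $j$. Within $\mathcal B$, only units in $N_i$ can change their gate on $x_i$. Each step moves each unit by at most $\eta Q/\sqrt m$. Hence $W_{t+1}\in\mathcal B$ provided that
$$\eta\sum_{\tau\le t}Q(W_\tau)\le100\Gamma^2/\Lambda.\tag{14}$$

*Logistic loss.* With $q$ as in (2), let $V=\gamma^{-2}\sum_kq_ky_kJ_k(W_0)$. Then $\|V\|^2\le2/\gamma^2$, and each row of $V$ has norm at most $1/(\gamma^2\sqrt m)$. For $W\in\mathcal B$,
$$y_i\langle J_i(W),V\rangle\ge1-\frac1{40}-\frac{2\varrho}{\gamma^2}\ge\frac12,\qquad
|\langle J_i(W),W_0\rangle|\le\Gamma+2\varrho^2\sqrt m\le2\Gamma.$$
So the comparator $\bar W=W_0+6\Gamma V$ satisfies $y_i\langle J_i(W),\bar W\rangle\ge\Gamma$.

The function $L_t(W)=\frac1n\sum_i\ell(\langle J_i(W_t),W\rangle,y_i)$ is convex and equals $L$ at $W_t$. Update (1) is a gradient step on $L_t$, and the squared norm of the gradient is at most $Q^2\le L$. If $W_t\in\mathcal B$, then $L_t(\bar W)\le e^{-\Gamma}\le\epsilon/8$. Therefore
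$$\|W_{t+1}-\bar W\|^2\le\|W_t-\bar W\|^2-\eta L(W_t)+\eta\epsilon/4 .$$
Suppose $W_0,\dots,W_t$ lie in $\mathcal B$ and have loss above $\epsilon$. Summing gives
$$\eta\sum_{\tau\le t}L(W_\tau)\le\tfrac43\|W_0-\bar W\|^2\le96\Gamma^2/\gamma^2 .$$
This implies (14), so the induction continues. It also gives $t+1\le96\Gamma^2/(\eta\gamma^2\epsilon)$, as required.

*Squared loss.* Here $r^\top Kr\ge2\lambda L\ge\lambda Q^2$. Suppose $W_t,W_{t+1}\in\mathcal B$, and put $S=r^\top K^{W_t}r$. The entries of $K^{W_t}-K$ are at most $\lambda/40+4\varrho\le\lambda/8$ in absolute value. So $S\ge\frac78r^\top Kr$.

The output at $x_i$ changes by $\eta(K^{W_t}r)_i$, plus an error of at most $2\varrho\eta Q$ from the units in $N_i$. Its total change is at most $\|W_{t+1}-W_t\|=\eta\sqrt S$. Expanding the square,
$$L(W_{t+1})\le L(W_t)-\eta S+2\varrho\eta Q^2+\tfrac12\eta^2S\le L(W_t)-\tfrac\eta3\,r^\top Kr\le\big(1-\tfrac23\eta\lambda\big)L(W_t).$$
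Since $Q\le\sqrt{2L}$ and $\sqrt{2L(W_0)}\le\Gamma+1$, the sum in (14) is at most $3(\Gamma+1)/\lambda$ whenever $W_0,\dots,W_t\in\mathcal B$. By induction the iterates never leave $\mathcal B$. The loss decays geometrically, which gives the stated time. ∎

**Corollary 3 (exact exponents).** *Fix a loss, a step size $\eta\in(0,1]$ and $n\ge6$. Let $m^*(\Lambda)$ be the least width from which on gradient descent reaches loss $\frac1{100}$ with probability at least $\frac12$, on every dataset with at most $n$ examples and conditioning at least $\Lambda$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\Lambda$,*
$$c\,\Lambda^{-4}\le m^*(\Lambda)\le C\,\Lambda^{-4}\log^8n .$$
*That is, $m^*=\tilde\Theta(\gamma^{-8})$ for the logistic loss and $m^*=\tilde\Theta(\lambda^{-4})$ for the squared loss.*

*Proof.* Apply theorem 1 with $\delta=\frac14$ and $s=48\Lambda$. Apply theorem 2 with $\delta=\frac12$ and $\epsilon=\frac1{100}$. ∎

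### 4.3 The pointwise margin

Theorem 1 shows that width of order $\gamma_\infty^{-4}$ is needed to guarantee $Q<\frac1{13}$, however small the steps are. For small steps, one more power suffices.

**Theorem 3 (fifth power for small steps).** *Take the logistic loss and any dataset with $\gamma_\infty>0$. Let $m\ge C\Gamma^2\epsilon^{-2}\gamma_\infty^{-5}$ and $\tau^*=9\Gamma/(\epsilon\gamma_\infty)^2$. With probability at least $1-\delta$ there is $\eta_0>0$ such that, for every $\eta\le\eta_0$, some iterate with $\eta t\le\tau^*$ has $Q(W_t)\le\epsilon$.*

The threshold $\eta_0$ depends on the data and the initialization, and we do not quantify it. The gain comes from the continuous-time limit, where the loss decreases even when gates switch.

*Proof.* Choose $v$ in definition 1 with margin at least $\frac78\gamma_\infty$. Let $V$ have rows $a_jv(w_j^0)/\sqrt m$, so that $\|V\|\le1$. Define $N_i$ as before, now with $\varrho=\gamma_\infty/16$. With probability at least $1-\delta$, for all $i$,
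$$y_i\langle J_i(W_0),V\rangle\ge\tfrac34\gamma_\infty,\qquad|N_i|\le\gamma_\infty m/8,\qquad L(W_0)\le2\Gamma.$$
Fix such an initialization. Suppose the conclusion fails along a sequence of step sizes tending to zero.

Interpolate the iterates linearly in the time variable $\tau=\eta t$. The resulting paths are $1$-Lipschitz. Along a subsequence, they converge uniformly on $[0,\tau^*]$ to a path $W(\tau)$, and the gates converge weak-$*$ to functions $g_{ij}(\tau)\in[0,1]$. Let $\tilde J_i$ be $J_i$ with the gates $g_{ij}$. The limit satisfies $Q\ge\epsilon$ throughout, and $\dot W=\sum_ir_i\tilde J_i$ almost everywhere.

Almost everywhere on $\{w_j\cdot x_i\ne0\}$, the function $g_{ij}$ is the true gate. Almost everywhere on $\{w_j\cdot x_i=0\}$, we have $\dot w_j\cdot x_i=0$. Hence $\frac d{d\tau}(w_j\cdot x_i)_+=g_{ij}\,\dot w_j\cdot x_i$, and so
$$\tfrac{d}{d\tau}L=-\|\dot W\|^2\quad\text{almost everywhere.}\tag{15}$$

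Let $\Delta=5\Gamma/(\epsilon\gamma_\infty)$. While $\|W-W_0\|\le\Delta$, at most $\Delta^2/\varrho^2\le\gamma_\infty m/8$ units have moved farther than $\varrho$. So for each $i$, at most $\gamma_\infty m/4$ gates differ from their initial values. Each one changes $\langle\tilde J_i,V\rangle$ by at most $1/m$. Therefore
$$\|\dot W\|\ge\langle\dot W,V\rangle\ge\gamma_\infty Q/2\ge\epsilon\gamma_\infty/2 .$$
By (15), the length of the path during this period is at most $2L(W_0)/(\epsilon\gamma_\infty)<\Delta$. So the path never reaches distance $\Delta$, and the last display holds on all of $[0,\tau^*]$. Then (15) gives $L(W(\tau^*))\le2\Gamma-\frac94\Gamma<0$, a contradiction. ∎

## 5 Conclusion

For two-layer rectifier networks with the standard initialization, the worst-case width required by gradient descent is $\tilde\Theta(\gamma^{-8})$ in the kernel margin and $\tilde\Theta(\lambda^{-4})$ in the normalized least eigenvalue. Below that width, a network can start with all the features it needs and lose them permanently while fitting a linear trend. Better exponents will require assumptions on the data, a different initialization, or a different algorithm. It remains to find the exact exponent for the pointwise margin, and to determine whether the obstruction survives stochastic gradients, a trained output layer, or greater depth.
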